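# Ergodicity of Planar Max Flow Sampling by Lifting Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating between several maximum flows spreads traffic emissions over a road network. Suriyanarayanan, Paruchuri and Varma generate such flows with a Markov chain that reroutes one path around one face of a planar graph. Their main theorem says that the chain converges to a distribution in which a flow of total length $\ell$ has weight $\lambda^{\ell}$. We give a short proof based on one observation: exactly one flow has no path that can be moved upward. The proof applies where the original argument does, namely to non-crossing paths between terminals on a common face. Two six-node examples show that the theorem is false if either condition is dropped. We also show that replacing one *if* by *while* in the algorithm makes the conclusion true for every planar network.

## 1 Introduction

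When traffic follows the same routes every day, its emissions fall on the same streets. Suriyanarayanan, Paruchuri and Varma (2023), cited below as SPV, address this by rotating among max flows drawn from a Markov chain $M_{\text{flow}}$. Their guarantee is that $M_{\text{flow}}$ is ergodic, with limit $\pi(x)\propto\lambda^{|x|}$, where $|x|$ is the total length of the paths in $x$.

The substance of this guarantee is irreducibility, and the only earlier proof we know is that of SPV. It takes two flows, cuts their top paths at the common nodes, and moves each lower piece onto the upper one, relying on the path connectivity theorem of Montanari and Penna (2015). It then recurses on the residual flows. To complete it, one must also confine the moves supplied by that theorem to the right regions, and check that later rounds respect the capacity taken by earlier ones.

That argument makes two unstated assumptions. To speak of what lies above a path, it needs the terminals on the outer face. To find the top path among the paths of each residual flow, it needs paths that do not cross. Without these assumptions the statement is false, so it cannot be proved literally as written. We prove it with the assumptions, and then remove both by a small change to the chain.

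**Our Contributions.**

1. We prove irreducibility using a single flow and a single extremal choice of a face. The proof needs no comparison of two flows, no residual network and no path connectivity theorem. It also bounds the diameter of the chain (see Section 3).
2. We show that neither assumption can be dropped (see Section 4.1).
3. We show that postponing the capacity check gives convergence to $\pi$ for all planar graphs, all terminals and all max flows (see Section 4.2).

## 2 Related Works

**Uppermost paths.** Ford and Fulkerson (1956) compute a max flow between terminals on the outer face by repeatedly saturating the uppermost path. Matuschke and Peis (2010) study the underlying order on paths. The flow at which our proof ends is the output of this algorithm, although we do not use that fact.

**Face moves on planar flows.** Hassin (1981) describes planar flows by face potentials. Khuller, Naor and Klein (1993) show that integer circulations form a distributive lattice; see also Propp (1993) and Felsner and Knauer (2008). From this work we borrow the plan of moving in one direction until an extreme state is reached. The face moves there may create circulating flow. Ours must keep every path simple.

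**Rerouting paths.** Montanari and Penna (2015) prove that the chain for a single path is ergodic. In the dual graph, its moves are flips of a partition into two connected parts. Such flips are known to connect all these partitions of a 2-connected graph (Akitaya et al. 2019; see also Najt, DeFord and Solomon 2019). We use the same viewpoint for many paths with capacities, without invoking these results.

**Terminals on different faces.** Ito et al. (2022) identify winding as an obstruction to reconfiguring vertex-disjoint paths. Our first counterexample is of this kind. Its graph, $K_{3,3}$ minus an edge, is also used by Matuschke and Peis.

## 3 Sampling Max Flows by Lifting Paths

Let $G$ be a connected, loopless, undirected plane graph with edge lengths and positive integer capacities. Let $m$ be the maximum flow value from $s$ to $t$. All paths are simple and are identified with their edge sets. Following SPV, we represent a *max flow* by $m$ paths from $s$ to $t$, with no edge on more paths than its capacity. We keep them in a list $x=(p_1,\dots,p_m)$ and write $|x|$ for the sum of their lengths.

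We discard all nodes and edges that lie on no $s$–$t$ path. We may assume that a cycle remains, since otherwise there is only one max flow. If $G$ has cut nodes, the chain uses the faces of its 2-connected blocks, so every face $f$ it uses is bounded by a cycle $\partial f$.

### 3.1 The Markov Chain

To *reroute* an $s$–$t$ path $p$ along $f$ is to replace it by the symmetric difference $p\,\triangle\,\partial f$. This is allowed only if the result is again an $s$–$t$ path. Repeating a rerouting undoes it.

Fix $\lambda>0$ and a nonempty set $\Omega$ of max flows.

> **Algorithm 1.** One step of $M_{\text{flow}}$ from $x\in\Omega$.
>
> 1. Set $y\gets x$.
> 2. **if** a fair coin toss gives heads, execute line 3.
> 3. Choose an index $i$ and a face $f$ uniformly. Reroute the $i$th path of $y$ along $f$, if allowed.
> 4. If $y\in\Omega$, move to $y$ with probability $\min\{1,\lambda^{|y|-|x|}\}$. In all other cases stay at $x$.

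When $\Omega$ contains all max flows, the test $y\in\Omega$ is just the capacity check of SPV.

### 3.2 Convergence of the Chain

Let $Q(x,y)$ be the probability that lines 1–3 propose $y$. Since each pair $(i,f)$ acts as an involution, $Q$ is symmetric.

**Lemma 1.** *For any symmetric proposal $Q$, the distribution $\pi(x)=\lambda^{|x|}/Z$, where $Z=\sum_{y\in\Omega}\lambda^{|y|}$, satisfies detailed balance and is therefore stationary.*

*Proof.* This is the usual Metropolis computation. For distinct $x,y\in\Omega$, the transition probability $P$ satisfies
$$\pi(x)P(x,y)=Q(x,y)\min\{\lambda^{|x|},\lambda^{|y|}\}/Z,$$
which is symmetric in $x$ and $y$. ∎

**Aperiodicity.** The coin gives $P(x,x)\ge 1/2$ for every $x$.

**Irreducibility.** For the rest of this section, let $s$ and $t$ lie on a common face. Draw an auxiliary edge $st$ through that face, splitting it into a top face $\top$ and a bottom face $\bot$. The resulting graph $G^+$ is 2-connected, since every edge lies on a cycle through the auxiliary edge. Let $D$ be its dual, and let $F$ be the number of its faces other than $\top$ and $\bot$. We use two classical facts.

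- The dual of a 2-connected plane graph has no cut node (Whitney 1932).
- In a connected plane graph, an edge set is a cycle exactly when it is a minimal cut of the dual (Diestel 2017, Proposition 4.6.1).

By the second fact, $s$–$t$ paths correspond to partitions of the faces into two connected subsets of $D$: a set $A\ni\top$ *above* the path and a set $B\ni\bot$ *below* it. The path consists of the edges of $G$ between $A$ and $B$. Moving a face $f\ne\top$ from $A$ to $B$ is a rerouting along $f$, provided both sets stay connected. We write $(A_i,B_i)$ for the partition of $p_i$.

**Definition (Layered flows and lifts).** A max flow is *layered* if $A_1\subseteq\dots\subseteq A_m$, that is, if its paths do not cross and are listed from the top down. A *lift* moves one face from some $A_i$ to $B_i$ so that the result is again a layered max flow.

Layered paths may share nodes and edges. Every integer max flow without directed cycles has exactly one layered representation (see the Appendix).

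**Proposition 2.** *Any two layered max flows are joined by at most $2mF$ reroutings, through layered max flows.*

*Proof.* A lift decreases $\sum_i|A_i|$, so after at most $mF$ lifts we reach a flow that admits none. Since lifts can be undone, it suffices to show that there is only one such flow. We show that in such a flow, $p_1,\dots,p_{i-1}$ determine $p_i$.

Put $A_0=\{\top\}$. Let $K$ consist of $A_{i-1}$ and both faces of every edge saturated by $p_1,\dots,p_{i-1}$. Such an edge has a face in $A_{i-1}$ and is not on $p_i$. Hence $K$ is connected and $K\subseteq A_i$.

Among the faces of $A_i$ adjacent to $B_i$, **choose $f$ farthest from $K$**, measuring distance within $A_i$. If $f\notin K$, then moving $f$ to $B_i$ is a lift:

- *The result is a path.* The set $B_i\cup\{f\}$ is connected. Since $D-f$ is connected, every face of $A_i-f$ is joined within $A_i-f$ to some face $g$ adjacent to $B_i$. As $g$ is no farther from $K$ than $f$ is, a shortest path in $A_i$ from $g$ to $K$ avoids $f$. So $A_i-f$ is connected.
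- *The flow stays layered,* because $f\notin A_{i-1}$.
- *Capacities hold.* An edge gained by $p_i$ lies between $f$ and another face of $A_i$. No later path $p_j$ uses it, because $A_i\subseteq A_j$. The earlier paths do not saturate it, because $f\notin K$.

No lift exists, so $f\in K$. By the choice of $f$, every face of $A_i$ adjacent to $B_i$ then lies in $K$. Thus $B_i$ is the component of $D-K$ containing $\bot$, and this depends only on $p_1,\dots,p_{i-1}$. ∎

A finite, irreducible, aperiodic chain converges from every state to its unique stationary distribution (Levin and Peres 2017, Theorem 4.9). The main theorem follows.

**Theorem 3.** *Let $s$ and $t$ lie on a common face, and let $\Omega$ be the set of layered max flows. Then $M_{\text{flow}}$ is ergodic and converges from every initial state to $\pi(x)=\lambda^{|x|}/Z$.*

The proof also covers the chain that checks capacities only and lets paths cross. By Proposition 2, all layered flows lie in one communicating class, and by detailed balance this class is closed. From any layered start, that chain therefore converges to $\pi$ conditioned on the class, which represents every acyclic integer max flow.

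## 4 Sampling on Arbitrary Planar Networks

### 4.1 Necessity of the Assumptions

Both examples have unit capacities and $m=2$.

**Terminals on different faces.** Draw a 4-cycle $a\,b\,a'\,b'$. Put $s$ inside it and join $s$ to $a$ and $a'$. Put $t$ outside it and join $t$ to $b$ and $b'$. Each node of the cycle has degree three, so it lies on at most one path of a flow. Up to order, the only max flows are therefore
$$(s\,a\,b\,t,\ \ s\,a'\,b'\,t)\qquad\text{and}\qquad(s\,a\,b'\,t,\ \ s\,a'\,b\,t).$$
They have no path in common, while a step changes at most one path. So $M_{\text{flow}}$ never moves. Both flows are acyclic and decompose uniquely into paths, so no choice of representation avoids this.

**Crossing paths.** Join each of $u$ and $v$ to each of $s,a,b,t$, drawing $s$ and $t$ on the outer face. The max flow $(s\,u\,a\,v\,t,\ \ s\,v\,b\,u\,t)$ saturates all eight edges. Any rerouting adds an edge to a path and so violates a capacity. Hence the max flow $(s\,u\,t,\ \ s\,v\,t)$ is never reached.

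### 4.2 Postponing the Capacity Check

Let $M^*_{\text{flow}}$ be Algorithm 1 with **if** in line 2 replaced by **while**. A step now attempts a geometric number of reroutings, one on average, and checks capacities only at the end. Its analysis needs only the connectivity of single paths. That result is due to Montanari and Penna (2015), and we include a proof to be self-contained.

**Lemma 4.** *For any positions of $s$ and $t$, any two $s$–$t$ paths are joined by reroutings.*

*Proof.* All $s$–$t$ paths traverse the same blocks, entering and leaving each at the same nodes. So we may assume that $G$ is 2-connected. We show that all $s$–$t$ paths with a given initial segment $R$ are joined, by downward induction on the number of edges of $R$. The lemma is the case where $R$ is the single node $s$.

Let $R$ end at $v$. The case $v=t$ is trivial. Otherwise let $C$ be the component of $G-V(R)$ containing $t$. The possible next edges are those from $v$ to $C$. List them in their order around $v$, starting after the last edge of $R$ (anywhere if $v=s$). By induction, it suffices to find, for consecutive edges $e,e'$ of the list, a rerouting from a path beginning with $Re$ to one beginning with $Re'$.

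Close $e$ and $e'$ into a cycle $W$ by a path in $C$. Call *inside* the side of $W$ containing the angle from $e$ to $e'$. Then $R-v$ lies outside. Since $G-v$ is connected, every inside node reaches $W-v$ through inside nodes, and so belongs to $C$. Any edge in the angle would therefore be on the list, so there is none. Thus $e$ and $e'$ bound a face $f$ inside $W$, and $\partial f-v$ lies in $C$.

Take a shortest path $S$ in $C$ from $\partial f-v$ to $t$, and let $w$ be its first node. Follow $R$, then either arc of $\partial f$ from $v$ to $w$, then $S$. These two $s$–$t$ paths differ by the required rerouting. ∎

**Theorem 5.** *For every plane network, all terminals $s,t$ and every nonempty set $\Omega$ of max flows, $M^*_{\text{flow}}$ is ergodic and converges from every initial state to $\pi(x)=\lambda^{|x|}/Z$.*

*Proof.* Let $T$ be the transition matrix of line 3 on all lists of $m$ paths from $s$ to $t$, ignoring capacities. It is symmetric, and it is irreducible by Lemma 4 applied to each path in turn. So the proposal matrix $Q=\sum_{k\ge0}2^{-k-1}T^k$ is symmetric with all entries positive. Hence $P(x,y)>0$ for all $x,y\in\Omega$, and Lemma 1 identifies the limit. ∎

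Here $\Omega$ may contain all max flows, or one ordering of each, or one decomposition of each edge flow. The theorem thus holds under each of these conventions for when two solutions are the same.

## 5 Conclusion

Between terminals on a common face, lifting paths always ends at the same flow, and this gives the ergodicity of $M_{\text{flow}}$ on non-crossing max flows. Outside that setting the chain can freeze, and postponing the capacity check restores convergence. Like the original theorem, our results give no bound on the mixing time. In particular, $M^*_{\text{flow}}$ may wait a long time to pass through a sequence of overloaded states. Finding a faster way past such states is left for future work.

## Appendix

### Layered Representation of Acyclic Flows

The proof of Theorem 3 does not use this appendix. Its purpose is to identify the states of that theorem with flows on edges, using the face potentials of Hassin (1981). An edge flow is *acyclic* if the edges carrying positive flow contain no directed cycle.

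**Lemma 6.** *Let $s$ and $t$ lie on a common face. Summing the paths is a bijection from layered max flows to acyclic integer edge flows of value $m$ that respect the capacities.*

*Proof.* Return $m$ units along the auxiliary edge to obtain a circulation. For every integer circulation in a connected plane graph, there is an integer function $h$ on the faces, unique up to a constant, such that the flow on each edge is $h(\text{right face})-h(\text{left face})$ (Khuller, Naor and Klein 1993). Take "above" to be the left side of an $s$–$t$ path and set $h(\top)=0$. Then $h(\bot)=m$.

For a layered flow, $h(f)$ counts the indices $i$ with $f\in B_i$, so $B_i=\{h\ge i\}$. This proves injectivity.

Suppose the sum of a layered flow had a directed cycle. Let $S$ be the set of faces on the side of the cycle away from $\top$ and $\bot$. Then $h$ falls across every dual edge leaving $S$, or rises across every one. In the first case put $i=\max_S h$. The set $B_i$ meets $S$ and contains no edge leaving $S$, although it is connected and contains $\bot$. This is a contradiction. The second case is the same, with $i=1+\min_S h$, the set $A_i$ and the face $\top$.

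Conversely, take an acyclic flow and any integer $i$. Suppose a component of $\{h\ge i\}$ or of $\{h<i\}$ contained neither $\top$ nor $\bot$. All edges on its boundary would belong to $G$ and carry positive flow, with the component on the same side of each. These edges enter and leave every node equally often, so they would contain a directed cycle. Hence every component contains $\top$ or $\bot$.

Taking $i=0$ and $i=m+1$ gives $0\le h\le m$. For $1\le i\le m$, the sets $A_i=\{h<i\}$ and $B_i=\{h\ge i\}$ are connected, so they define layered paths. An edge between faces $f$ and $g$ lies on exactly $|h(f)-h(g)|$ of these paths, all in the direction of the flow. So the paths respect the capacities and sum to the given flow. ∎

To obtain an initial state for Theorem 3, cancel the directed cycles of any integer max flow and take the paths given by the level sets of $h$.
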